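# ONE ORDER FOR ALL INSTANCES: BIAS CANCELLATION TO ANY POWER IN PAST EXTRAGRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic past extragradient (SPEG) extrapolates with the previous operator value, so its constant-step bias depends on which components are visited consecutively. A recent construction uses this to null the leading bias on one affine family. We ask how much of the bias an order can null without knowing the instance. The answer is governed by the ratio $\theta=\alpha/\beta$ of the extrapolation step to the update step. Once $\theta\ge n^{O(K)}$, one deterministic order gives a last-iterate plateau $O((4\alpha L)^K)$ on *every* sum of $n$ strongly monotone affine components, in every dimension. For fixed $n$, this yields error $\exp(-\Omega(\log^2T))$ after $T$ calls. The exponent $K\asymp\log\theta$ in this bound is optimal up to a factor $(\log\log\theta)^2$. An order fitted to the instance can null the bias *entirely*, with no genericity assumption. At the classical ratio $\theta=1$, the optimal exponent is exactly two, attained by an explicit palindrome. The higher powers are unavailable to two-call extragradient, to orders made of permutations, and on general smooth problems.

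## 1 INTRODUCTION

A constant-step incremental method generally stops short of the solution, by an amount that depends on its visiting order. We consider the finite-sum variational inequality

$$F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad z\in\mathbb R^d,\quad n\ge2, \tag{1}$$

and the single-call method SPEG, which visits component $w_t$ at time $t$:

$$x_t=z_t-\alpha g_{t-1},\qquad g_t=F_{w_t}(x_t),\qquad z_{t+1}=z_t-\beta g_t. \tag{2}$$

Anonymous (2027, Theorem 5) exhibits a rotational family on which one order nulls SPEG's leading bias, leaving a plateau $O(\beta^2)$. For other instances, that paper searches for an order using estimated Jacobians. We ask whether *one order can work for all instances, and how many powers of the step it can remove*.

**Adjacency as a control input.** Put $M_i=DF_i(z^*)$, $b_i=F_i(z^*)$ and $\theta=\alpha/\beta$. Over a period that visits all components equally often, the leading displacement from $z^*$ is

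$$\beta^2\sum_tM_{w_t}\Big(\sum_{s<t}b_{w_s}+\theta\,b_{w_{t-1}}\Big). \tag{3}$$

The prefix sum contributes diagonal terms $M_ib_i$ that no rearrangement changes. The second term counts adjacent pairs, and it can cancel those terms if a component may be visited twice in a row. At the power $\beta^k$, windows of $k$ consecutive visits enter with weight about $\theta^{k-1}$. A larger ratio therefore lets the order act on more powers. We obtain four kinds of result.

- **Square it.** An explicit periodic order has plateau $O(\beta^2)$ on every smooth instance, already at $\theta=1$ (Proposition 1).
- **Deepen it.** For every $K$, a large enough ratio admits one order with plateau $O(\beta^K)$ on all affine instances (Theorem 1). The trade-off in that bound is nearly optimal (Theorem 2).
- **Erase it.** At a ratio depending only on $n$ and $d$, every affine instance has an order with plateau zero at each small step size (Theorem 3).
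- **Bound it.** At any fixed ratio, some instance limits all orders to a finite exponent, which is two at $\theta=1$ (Theorem 4). The reused value, repeated visits and affine structure are each needed (Proposition 2).

## 2 RELATED WORK

SPEG is the stochastic form of Popov's (1980) method; see Hsieh et al. (2019) and Choudhury et al. (2023). Hsieh et al. (2020) advocate large ratios $\alpha/\beta$ for stability under noise. *Bias cancellation* has reached fixed low powers. The closest work is Anonymous (2027), from which we take the adjacency term in (3) and the idea of nulling with it. Flip-flop sampling with anchoring gives error $\widetilde O(T^{-2})$ (Chae et al., 2024), and symmetric batching with momentum gives a second-order plateau (Shaw & Whalley, 2025). Extrapolating two reshuffled runs makes the error of the *mean* cubic, while the root-mean-square bound stays linear (Emmanouilidis et al., 2026). Our bounds reach every power for the last iterate of one deterministic run.

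*Optimized permutations* include GraB (Lu et al., 2022), with matching lower bounds by Cha et al. (2023). Rajput et al. (2022) obtain exponential convergence of SGD in one dimension and show that it can fail in higher dimension. We borrow their device of coupling a run to a trajectory that ends at the solution. *Order barriers* for forward splitting methods go back to Sheng (1989) and Suzuki (1991). Beauchard et al. (2024) trace them to sign-definite quadratic drifts, the principle behind Theorem 4 and Proposition 2. Those works concern approximation of a whole flow, whereas we control the error at its equilibrium. Among our tools, the quadratic form in Appendix B is Bass's stabilizing Gramian (Armstrong, 1975). Appendix D adapts ideas on power series with restricted coefficients (Szegő, 1922; Borwein et al., 1999).

## 3 SETUP

We use the following assumptions.

(A1) Each $F_i$ is continuously differentiable and $L$-Lipschitz.

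(A2) Each $F_i$ is $\mu$-strongly monotone.

(A3) Each $F_i$ has a Lipschitz Jacobian.

An *affine instance* has $F_i(z)=M_i(z-z^*)+b_i$ with $\sum_ib_i=0$, and satisfies (A1)–(A2). Write $\rho_\infty=\max_i\|b_i\|$ and $\eta=1/\theta$.

**Orders.** Time is counted back from the output. An *order* is a sequence $w=(\dots,w_{-2},w_{-1})$ of letters in $[n]$, with repetitions allowed. A run of horizon $T$ starts from $z_{-T}$ and $g_{-T-1}=0$, reads the last $T$ letters, and returns $z_0$.

**Scope.** Both steps are constant during a run. Iteration (2) is never modified: there is no averaging, anchoring or table of records.

### 3.1 The plateau: the object we act on

**Lemma 1 (Stability under every order).** *Assume (A1)–(A2) and $0<\alpha,\beta\le\mu/(8L^2)$. Compare two runs with the same order, one of which has errors of norm at most $\delta$ in its evaluations. Their distance $V_t=\|\Delta z_t\|+2\alpha\beta L\|\Delta g_{t-1}\|$ satisfies*

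$$V_0\le e^{-\beta\mu T/4}V_{-T}+5\delta/\mu. \tag{4}$$

*Each order has a unique bounded trajectory on $t\le0$, and this trajectory stays within $5\rho_\infty/\mu$ of $z^*$.*

The *plateau* $\mathcal P(w)$ is $\|z_0-z^*\|$ on that trajectory. By (4), it is the limiting output error as $T\to\infty$, from any initial point.

## 4 CONTROLLING THE BIAS BEYOND ITS LEADING TERM

### 4.1 Square it: a stuttered palindrome

Let $\theta=r/s>1/2$, with $r,s$ positive integers. Take a closed Eulerian walk on $[n]$ that uses every ordered pair of distinct letters $2r-s$ times. Repeat letters in place until each occurs $2nr$ times. The *stuttered palindrome* is this word followed by its reverse, repeated periodically.

**Proposition 1 (Universal second order).** *Under (A1)–(A3), the stuttered palindrome has $\mathcal P=O(\beta^2)$ as $\beta\to0$ with $\theta$ fixed.*

At $\theta=1$ the period is $4n^2$. Once repetitions are allowed, the leading bias can thus be nulled without estimating any Jacobian.

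### 4.2 Deepen it: universal orders

**Theorem 1 (Cancellation to any power).** *There is an absolute constant $C_0$ with the following property. For all $n\ge2$, $K\ge1$ and $\theta\ge n^{C_0K}$, there is an order depending only on $(n,K,\theta)$ such that, for every affine instance, every $\alpha\le\mu/(8L^2)$ and every $T$,*

$$\|z_0-z^*\|\le e^{-\beta\mu T/4}\big(\|z_{-T}-z^*\|+2\alpha\rho_\infty\big)+\frac{7\rho_\infty}{\mu}(4\alpha L)^K. \tag{5}$$

The proof runs SPEG on a universal system whose coordinates stand for the products $M_{i_1}\cdots M_{i_k}b_j$. Under independent uniform sampling, its noise has mean zero. Tilting the sampling moves that mean in any direction the noise can take, and the error from freezing the slow iterate lies in those same directions. This allows the order to be built backward from a zero final error, one block at a time.

**Corollary 1 (Superpolynomial rate).** *Take $\alpha=T^{-1/4}$ and $\beta=T^{-1/2}$. There are orders depending only on $(n,T)$ such that every affine instance satisfies $\|z_0-z^*\|\le\exp(-c\log^2T/\log n)$ for all sufficiently large $T$, with $c>0$ absolute.*

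The exponential ratio in Theorem 1 is close to necessary. Let $\mathcal C$ be the class of affine instances, of any dimension, with $\mu=1/2$, $L=34$ and $\rho_\infty\le1$. The best universal plateau on this class is $\mathcal P^\star(\theta)=\inf_w\sup_{\mathcal C}\mathcal P(w)$.

**Theorem 2 (Near-optimal trade-off).** *Fix $n\ge2$ and $0<\alpha\le10^{-5}$. There are $c,C>0$ such that, for all sufficiently large $\theta$,*

$$c\log\theta\ \le\ \log\frac1{\mathcal P^\star(\theta)}\ \le\ C\log\theta\,(\log\log\theta)^2. \tag{6}$$

Hence any bound of the form (5), even with other constants in place of $4$ and $7$, requires $\theta\ge\exp(\Omega(K/\log^2K))$ for fixed $n$.

### 4.3 Erase it: exact nulling

**Theorem 3 (Zero plateau on every instance).** *For every affine instance in $\mathbb R^d$ there is $\alpha_0>0$ such that, whenever $\alpha\le\alpha_0$ and $\theta\ge n^{C_0d}$, some order has $\mathcal P(w)=0$. For this order, (5) holds without its last term.*

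The order now depends on the instance and the steps, but not on the initial point. The output converges linearly to $z^*$ at a constant step, with no rank or genericity condition.

### 4.4 Bound it: what no order can do

The following bounds allow the order to depend on both the instance and the step. Asymptotics refer to $\beta\to0$ with $\theta>0$ fixed.

**Theorem 4 (A barrier at each ratio).** *For every $n\ge2$ and $\theta>0$, there are an integer $K\le C\sqrt{1+\theta}\,\log(2+\theta)$, with $C$ absolute, and an affine instance of dimension $K(n+K+1)$ on which*

$$\inf_w\mathcal P(w)=\Omega(\beta^K).$$

*If $\theta<\frac12+\frac14\sqrt{n+12}$, one can take $K=2$.*

The exponent in Proposition 1 is therefore optimal at $\theta=1$ for every $n$. The ratio in Theorem 3 must also grow with the dimension.

**Proposition 2 (Each ingredient is needed).** *For every $n\ge2$ there are instances in $\mathbb R^{n+1}$, affine in (a) and (b) and satisfying (A1)–(A3) in (c), with the following properties.*

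*(a) For $\beta/2\le\alpha<1/2$, two-call extragradient $z^+=z-\beta F_i(z-\alpha F_i(z))$ has limiting error at least $\frac12(\alpha-\beta/2+\alpha^2)$ under every order.*

*(b) SPEG has $\mathcal P(w)\ge\beta/4-O(\beta^2)$ for every concatenation $w$ of permutations.*

*(c) SPEG has $\mathcal P(w)=\Omega(\beta^2)$ under every order.*

## 5 LIMITATIONS AND CONCLUSION

The value that SPEG reuses to save a call also lets the order cancel arbitrarily many powers of the bias on affine problems. These results describe what ordering can do. They do not improve on the oracle complexity of variance reduction, the constant $C_0$ is large, and we report no experiments. The guarantees concern a chosen final time.

Two gaps remain besides the factor $(\log\log\theta)^2$ in (6). If the constant in $O(\beta^K)$ may depend arbitrarily on $K$ and $\theta$, we locate the best exponent only between $\Omega(\log_n\theta)$ and $O(\sqrt\theta\log\theta)$. For fixed $n$, the ratio needed for exact nulling lies between $\Omega(d/\log^2d)$ and $n^{O(d)}$.

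## REFERENCES

Anonymous. Ordering as control: Faster, single-call, and bias-cancelling stochastic extragradient. ICLR submission, 2027.

E. Armstrong. An extension of Bass' algorithm for stabilizing linear continuous constant systems. *IEEE Trans. Automatic Control*, 1975.

K. Beauchard, A. Busnot Laurent, and F. Marbach. Control theory and splitting methods. arXiv:2407.02127, 2024.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

J. Chae, C. Yun, and D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: Provable improvements. *NeurIPS*, 2024.

S. Choudhury, E. Gorbunov, and N. Loizou. Single-call stochastic extragradient methods for structured non-monotone variational inequalities. *NeurIPS*, 2023.

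K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, and R. Vidal. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. *NeurIPS*, 2019.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively. *NeurIPS*, 2020.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 1980.

S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

L. Shaw and P. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

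Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, 1989.

M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. *J. Math. Phys.*, 1991.

G. Szegő. Über Potenzreihen mit endlich vielen verschiedenen Koeffizienten. *Sitzungsber. Preuss. Akad. Wiss.*, 1922.

## A STABILITY AND THE STUTTERED PALINDROME

**Proof roadmap.** Appendix B steers the universal system, and Appendix C maps its trajectories to instances. Appendix D proves the converse by testing how few windows an order contains. Appendix E turns high-order cancellation into an infeasible moment problem. Appendix F treats the three elementary obstructions.

Throughout, $z^*=0$. Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$ and put $c_i=\mathbf e_i-\mathbf 1/n$. The delay operator is $(Sf)_t=f_{t-1}$. Other auxiliary symbols are local to each appendix.

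*Proof of Lemma 1.* Averaging the Jacobian along a segment gives $\Delta g_t=M\Delta x_t+\delta_t$, where $\|M\|\le L$, $\operatorname{sym}M\succeq\mu I$ and $\|\delta_t\|\le\delta$. Since $\|I-\beta M\|\le1-\beta\mu/2$,

$$V_{t+1}\le(1-\tfrac{\beta\mu}2+2\alpha\beta L^2)\|\Delta z_t\|+(\tfrac12+\alpha L)\,2\alpha\beta L\|\Delta g_{t-1}\|+\beta(1+2\alpha L)\delta.$$

This is at most $(1-\beta\mu/4)V_t+\frac54\beta\delta$, which gives (4). The constant state $(z,g)=(0,0)$ is a run with errors at most $\rho_\infty$. Runs started there at time $-T$ therefore obey the stated bound. By (4), they converge as $T\to\infty$, and the limit is the only bounded trajectory. ∎

**The scalar response.** Suppose a block of coordinates obeys $g_t=\lambda x_t-e_t$, with $\lambda>0$ scalar and $e$ bounded. Put

$$Q(s)=s(1+\theta-\theta s),\qquad D_\lambda(s)=1-s+\beta\lambda Q(s)=(1-\varrho s)(1-\sigma s).$$

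Eliminating $g$ from (2) gives, on the bounded trajectory,

$$x=(1+\theta-\theta S)z,\qquad D_\lambda(S)z=\beta Se,\qquad z_0=\beta\sum_{j\ge1}\frac{\varrho^j-\sigma^j}{\varrho-\sigma}e_{-j}. \tag{7}$$

The numbers $\varrho>0>\sigma$ are determined by $\varrho\sigma=-\alpha\lambda$ and $(1-\varrho)(1-\sigma)=\beta\lambda$. For fixed $\theta$, we have $\varrho=1-\beta\lambda+O(\beta^2)$ and $\sigma=O(\beta)$.

*Proof of Proposition 1.* Each letter occurs $k=4nr$ times per period. By reversal symmetry, the number of pairs of positions with $j$ before $i$ is $(k^2-k\delta_{ij})/2$. For $i\ne j$, the letter $j$ immediately precedes $i$ exactly $2(2r-s)$ times, counted cyclically. Subtracting from $k$, each letter precedes itself $2(2r-s)+2ns$ times.

Since $2ns\theta=k/2$, every $M_ib_j$ has the same coefficient in (3). So (3) vanishes, because $\sum_jb_j=0$.

Start a period from $z=0$, with $g$ equal to the offset of the period's last letter. By (A3), the period moves $z$ by $O(\beta^3)$ and $g$ by $O(\beta)$. This is a distance $O(\beta^3)$ in the metric of Lemma 1. The period map contracts by $1-\Omega(\beta)$, so its fixed point is within $O(\beta^2)$. ∎

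## B STEERING THE UNIVERSAL SYSTEM

Let $\mathbb R^n_0$ be the space of vectors with coordinate sum zero, and set

$$\mathcal E=\bigoplus_{k=0}^{K-1}(\mathbb R^n)^{\otimes k}\otimes\mathbb R^n_0.$$

Call the summands *layers*, and regard $c_i$ as an element of layer $0$. Define $U_ix=\frac14\mathbf e_i\otimes x$ below the top layer, and $U_i=0$ on it. In the standard tensor coordinates, the Euclidean and $\ell^1$ norms satisfy $\|x\|\le\|x\|_1\le n^K\|x\|$.

**Lemma 2 (Steering).** *There is an absolute $C_0$ such that the following holds if $0<\eta\le n^{-C_0K}$ and the linear maps $U_i'$ satisfy $\varepsilon:=\max_i\|U_i'-U_i\|\le n^{-C_0K}$. For some order $w$ and every $T$, the system*

$$y_{t+1}=U'_{w_t}(z_t+y_t)+c_{w_t},\qquad z_{t+1}=z_t+\eta y_{t+1} \tag{8}$$

*has a solution on $-T\le t\le0$ with $\|z_t\|_1\le1$, $\|y_t\|_1\le4$ and $z_0=0$.*

*Proof.* Let $\bar U=\frac1n\sum_iU_i$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}\bar U)^\perp$. Then $I-\Pi=16n\bar U\bar U^\top$. The maps $U_i$, $\bar U$ and $U_i-\bar U$ have norm at most $1/4$. The range of $\Pi$ contains every $c_i$ and the range of every $U_i-\bar U$.

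*Step 1: a block can push in any direction of $\operatorname{ran}\Pi$.* For a word $i_0\dots i_{\ell-1}$, define

$$h_0=0,\qquad h_{t+1}=U_{i_t}h_t+c_{i_t},\qquad \xi_t=(U_{i_t}-\bar U)h_t+c_{i_t}.$$

We claim that for every $f\in\mathcal E$ and $\ell\ge2K$, some word satisfies

$$\frac1\ell\sum_t\langle f,\xi_t\rangle\ge\gamma\|\Pi f\|,\qquad \gamma=\tfrac18(32n)^{-K}. \tag{9}$$

We may assume that $f=\Pi f$ is a unit vector. The scores $\phi_i=\langle f,(U_i-\bar U)h_t+c_i\rangle$ sum to zero, and $|\phi_i|\le2$ because $\|h_t\|\le4/3$. Draw $i_t=i$ with probability $(1+\phi_i/4)/n\ge1/(2n)$. The conditional expected score is $\frac1{4n}\sum_i\phi_i^2\ge0$.

For $t\ge K$, the vector $h_t$ depends only on the previous $K$ letters, whose law is at least $2^{-K}$ times the uniform law. Layer $0$ of $\xi_t$ is $c_{i_t}$, and layer $k\ge1$ is

$$4^{-k}c_{i_t}\otimes\mathbf e_{i_{t-1}}\otimes\dots\otimes\mathbf e_{i_{t-k+1}}\otimes c_{i_{t-k}}.$$

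Under uniform letters, distinct layers are uncorrelated, since the oldest factor of the deeper layer is centered. Writing $f_k$ for the layers of $f$, the second moment of $\langle f,\xi_t\rangle$ is then $\sum_k16^{-k}n^{-k-1}\|f_k\|^2\ge(16n)^{-K}$. So under the tilted law, each step $t\ge K$ has expected score at least $\frac14(32n)^{-K}$. This proves (9).

*Step 2: a quadratic form.* Put $J=(I-\bar U)^{-1}$ and $N=J\bar U$, so that $\|J\|\le4/3$, $\|N\|\le1/3$ and $N^K=0$. Define

$$W=\int_0^\infty e^{-s}e^{sN}J\Pi J^\top e^{sN^\top}\,ds.$$

Then $\|W\|\le6$, and integrating the derivative of the integrand gives $NW+WN^\top+J\Pi J^\top=W$.

To bound $W$ from below, fix $f$ and consider $q(s)=\Pi e^{sN^\top}J^\top f$, a polynomial of degree less than $K$. Expand it in the Laguerre polynomials $L_j$, which are orthonormal for $e^{-s}ds$ and satisfy $|L_j^{(k)}(0)|=\binom jk$. This gives $\|q^{(k)}(0)\|\le2^K\langle Wf,f\rangle^{1/2}$.

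The map $R=16n(I-\bar U)\bar U^\top$ has norm at most $5n$ and satisfies $I=\Pi+NR$. Iterating gives $I=\sum_{k<K}N^k\Pi R^k$, and so $J^\top f=\sum_k(R^\top)^kq^{(k)}(0)$. Hence $\|f\|\le(10n)^K\langle Wf,f\rangle^{1/2}$. With $P=W^{-1}$, $E(\zeta)=\langle P\zeta,\zeta\rangle$ and $B=(10n)^{2K}$, we obtain

$$\tfrac16I\preceq P\preceq BI,\qquad 2\langle P\zeta,N\zeta\rangle=E(\zeta)-\|\Pi J^\top P\zeta\|^2. \tag{10}$$

Set $r=\gamma/(8B)$ and $\ell=\lceil C_1B/r^2\rceil$, where $C_1$ is a large absolute constant. Since $\ell=n^{O(K)}$, we can choose $C_0$ so that $\eta\le\ell^{-2}$ and $\varepsilon\le\ell^{-1}$. In particular, $\eta\ell$ and $\varepsilon$ are at most $r\le n^{-K}/12$. Each $U_i'$ then has norm at most $1/3$ in both norms.

*Step 3: prepending a letter.* For a finite word, consider the initial states from which (8) ends with $z=0$. We claim that they form a graph $z=\zeta+\eta Gy$ with $\|G\|\le1$. Call $\zeta$ the word's *intercept*. The empty word has $\zeta=0$ and $G=0$.

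Prepending $i$ gives the equation $z=\zeta-\eta(I-G)(U_i'(z+y)+c_i)$. Solving for $z$ gives a graph with

$$\|G'\|\le\frac{2/3}{1-2\eta/3}\le1.$$

Setting $y=0$ shows that $\|\zeta'-\zeta\|\le4\eta$ whenever $\|\zeta\|\le1$.

*Step 4: prepending a block.* Suppose that $E(\zeta)\le r^2$, so $\|\zeta\|\le3r$. Prepend the block given by (9) for $f=J^\top P\zeta$, and let $\zeta'$ be the new intercept. We show that $E(\zeta')\le r^2$.

All intermediate intercepts are within $4\eta\ell$ of $\zeta$. Run through the block from $(\zeta',0)$, indexing its times by $0,\dots,\ell$. Each state lies on the graph of the remaining word. By induction,

$$\|y_t\|\le2,\qquad\|z_t-\zeta\|\le6\eta\ell,\qquad\|z_t\|\le9r. \tag{11}$$

Also $\|y_{t+1}-h_{t+1}\|\le\frac14(9r+\|y_t-h_t\|)+3\varepsilon$, so $\|y_t-h_t\|\le7r$. Therefore

$$y_{t+1}=\bar U(z_t+y_t)+\xi_t+m_t+O(\varepsilon),\qquad m_t=(U_{i_t}-\bar U)(z_t+y_t-h_t).$$

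The disturbance $m_t$ has norm at most $4r$ and lies in $\operatorname{ran}\Pi$, where (9) can overcome it. Put $\bar\xi=\frac1\ell\sum_t(\xi_t+m_t)$. Summing over the block gives

$$(I-\bar U)\sum_{t=1}^\ell y_t=\ell(\bar U\zeta+\bar\xi)+O(1+\eta\ell^2+\varepsilon\ell).$$

The error is $O(1)$. The final state satisfies $\zeta'+\eta\sum_{t=1}^\ell y_t=\zeta+\eta Gy_\ell$, so

$$\zeta'=\zeta-\eta\ell(N\zeta+J\bar\xi)+O(\eta),$$

with an absolute implied constant.

Let $a=\|\Pi f\|\le4Br=\gamma/2$. By (9), $2\langle f,\bar\xi\rangle\ge2(\gamma-4r)a\ge a^2$. Expand $E(\zeta')$, using (10) and $E(\zeta'-\zeta)\le16B\eta^2\ell^2\le16B\eta$. The result is

$$E(\zeta')\le(1-\eta\ell)E(\zeta)+O(B\eta)\le r^2,$$

where the last inequality holds once $C_1$ is large enough.

*Step 5: the order.* Starting from the empty word, prepend blocks indefinitely. This defines $w$. For any suffix consisting of whole blocks, the run from its intercept and $y=0$ ends at $z_0=0$. All intercepts have norm at most $7r$, so the induction behind (11) gives $\|z_t\|\le9r$ throughout. Hence $\|z_t\|_1\le1$. Since $\|c_i\|_1\le2$, another induction gives $\|y_t\|_1\le4$. ∎

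## C PROOFS OF THEOREMS 1 AND 3

Given an affine instance, define a linear map $\Lambda:\mathcal E\to\mathbb R^d$ by

$$\Lambda(\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_k}\otimes v)=-\alpha(-4\alpha M_{i_1})\cdots(-4\alpha M_{i_k})\sum_jv_jb_j.$$

Then $\Lambda c_i=-\alpha b_i$ and $\|\Lambda x\|\le\alpha\rho_\infty\|x\|_1$. The defect $\Delta_i=\Lambda U_i+\alpha M_i\Lambda$ vanishes below the top layer, and

$$\|\Delta_ix\|\le\tfrac14\alpha\rho_\infty(4\alpha L)^K\|x\|_1. \tag{12}$$

*Proof of Theorem 1.* Apply Lemma 2 with $U_i'=U_i$, so that the order does not depend on the instance. Map its solution to $\tilde z_t=\Lambda z_t$ and $\tilde g_{t-1}=-\Lambda y_t/\alpha$. Then $\tilde z_{t+1}=\tilde z_t-\beta\tilde g_t$ and

$$\tilde g_t=F_{w_t}(\tilde z_t-\alpha\tilde g_{t-1})-\Delta_{w_t}(z_t+y_t)/\alpha.$$

This is a run of SPEG that ends at $0$, with evaluation errors at most $\frac54\rho_\infty(4\alpha L)^K$. Its initial state has $\|\tilde z\|\le\alpha\rho_\infty$ and $\|\tilde g\|\le4\rho_\infty$. Since $8\beta L\le1$, comparing it with the actual run through Lemma 1 gives (5). ∎

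Corollary 1 follows by taking $K=\lfloor\log T/(4C_0\log n)\rfloor$.

*Proof of Theorem 3.* Take $K=d$. Let $\mathcal R_k$ be the span of the vectors $M_{i_1}\cdots M_{i_l}b_j$ with $l<k$. These spaces increase strictly until they stabilize, so $\mathcal R_d=\operatorname{ran}\Lambda$ is invariant under every $M_i$. In particular, it contains the range of $\Delta_i$.

The restriction of $\Lambda$ to layer $k$ is $\alpha^{k+1}$ times a fixed map. So $\Lambda$ has a right inverse $\Lambda^+$ on $\mathcal R_d$ of norm $O(\alpha^{-K})$. Set $U_i'=U_i-\Lambda^+\Delta_i$. By (12), $\|U_i'-U_i\|=O(\alpha)$, so Lemma 2 applies for small $\alpha$. Now $\Lambda U_i'=-\alpha M_i\Lambda$ exactly, and the preceding proof has no evaluation error. ∎

## D THE UNIVERSAL LOWER BOUND: PROOF OF THEOREM 2

The first inequality in (6) follows from Theorem 1. For the second, suppose an order has plateau at most $e^{-H}$ throughout $\mathcal C$. Put $k=\lceil\log_n\theta\rceil+4$. We prove that $H=O(k\log^2k)$, and may assume that $H/k$ exceeds a large constant. Constants in this appendix depend only on $n$ and $\alpha$.

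We use the *two-constants theorem* (Ransford, 1995, Section 4.3). If $f$ is holomorphic with $|f|\le1$ on a domain $\Omega$, and $|f|\le\delta$ on a segment $I\subset\Omega$, then $|f(x)|\le\delta^{\omega(x)}$. Here $\omega$ is the harmonic measure of $I$ in $\Omega\setminus I$.

Parametrize the scalar response (7) by

$$\varrho=\frac1{1+\eta p},\qquad\sigma=\frac p{p-1},\qquad\alpha\lambda=\frac p{(1-p)(1+\eta p)}.$$

Then $\beta\lambda/(\varrho-\sigma)=\eta p/(1+\eta p^2)$. For $p\in I=[16\alpha,32\alpha]$, we have $15\le\lambda\le33$.

*Step 1: the order ends with a long constant run.* Let $G(s)=\sum_{j\ge1}c_{w_{-j}}s^j$. The instances $F_i(u)=\lambda u-c_i$ give $\|G(\sigma)-G(\varrho)\|\le C\theta e^{-H}$ on $I$.

Use the variable $x=1/\sigma=1-1/p$. The function $G(\sigma)$ is holomorphic on $|x|>1$. The function $G(\varrho)$ is holomorphic on $\operatorname{Re}x<1$, with norm at most $\theta/\operatorname{Re}p$. The intersection of these domains is connected. Apply the two-constants theorem coordinatewise on a fixed, relatively compact subdomain. It bounds the difference by $C\theta e^{-cH}$ on the arc $\{|x|=1.01,\ \operatorname{Re}x\le0.99\}$.

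Put $m=\lfloor cH/3\rfloor$. For $1\le j\le2m$, the integral

$$\frac1{2\pi i}\oint_{|x|=1.01}(x-1)^mx^{j-1}G(1/x)\,dx$$

is the $m$th forward difference of $c_{w_{-j}}$ in $j$, so it is an integer vector. On the arc, replace $G(1/x)$ by $G(\varrho)$, and deform the arc to its chord. The chord and the rest of the circle lie in $|x-1|\le0.3$. The integral therefore has norm at most

$$C\theta\,(1.01)^{2m}\big(0.3^m+3^me^{-cH}\big)<1,$$

and it vanishes. Thus $c_{w_{-j}}$ is a polynomial of degree less than $m$ on $1\le j\le3m$. Each coordinate takes at most two values there, so it is constant. After relabelling, the last $m$ letters all equal $1$.

*Step 2: an instance that records windows.* Let $\pi$ be the uniform measure on $[n]^k$. Let $U_i$ push measures forward by $(a_1,\dots,a_k)\mapsto(i,a_1,\dots,a_{k-1})$. On signed measures of total mass zero, these maps have $\ell^1$ norm at most one, and every product of $k$ of them vanishes. Put

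$$d_i=U_i\pi-\pi,\qquad h_t=\delta_{(w_{t-1},\dots,w_{t-k})}-\pi.$$

Then $\sum_id_i=0$ and $h_{t+1}=U_{w_t}h_t+d_{w_t}$. Let $\mathcal W$ be the set of windows $(w_{t-1},\dots,w_{t-k})$ with $-\theta\le t<0$. It has $\pi(\mathcal W)\le\theta n^{-k}\le1/16$.

Set $\chi_i=\frac n{n-1}\mathbf 1[i\ne1]$ and $\gamma=32\alpha^2/p$. For $p\in I$, a zero-mass measure $u$ and a scalar $v$, define

$$F_i(u,v)=\Big(\alpha^{-1}(\gamma u-U_iu-d_i),\ \ \lambda v+1-\chi_i\big(1-u(\mathcal W)\big)\Big).$$

The offsets are centered, and $\gamma/\alpha\in[1,2]$. Give $u$ the Hilbert norm

$$|u|^2=\sum_{l<k}\ \sum_{i_1,\dots,i_l}(4/\alpha)^{2l}\|U_{i_1}\cdots U_{i_l}u\|^2.$$

In this norm $\|U_i\|\le\alpha/4$, and the norm is within a factor $e^{Ck}$ of $\ell^1$. Rescale the norms of the two blocks by factors $e^{-O(k)}$, so that the coupling has norm at most $1/4$ and the offsets at most $1$. The instance then belongs to $\mathcal C$. Consequently $\|u_0\|_1+|v_0|\le e^{Ck-H}$.

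*Step 3: continuation in $p$.* Let $x_t$ be the query points of the block $u$. Write $U,d$ for the sequences $U_{w_t},d_{w_t}$, and define $(\mathcal Af)_t=f_{t-1}-\eta\sum_{t\le s<0}f_s$ for $t<0$. Iteration (2) gives

$$x=\mathcal A(Ux+d-\gamma x)+u_0.$$

We solve this equation with $u_0$ replaced by $0$, for all complex $p$ with $\operatorname{Re}p\ge16\alpha$.

Let $p_0=Ak$, with $A$ a large constant, and take $\theta$ so large that $\eta p_0^2\le1$. Put $q=\frac12\min(\operatorname{Re}p,p_0)$, and use the weighted norm $\|f\|_{(q)}=\sup_{t<0}(1+\eta q)^{-|t|}\|f_t\|_1$. In this norm,

$$\|S\|\le1+\eta q,\qquad\|\mathcal A-S\|\le\eta+1/q,\qquad|\gamma|\,\|\mathcal A\|\le2\alpha\big(3+\tfrac1{8\alpha}\big)\le\tfrac12.$$

Since $|\gamma|\le C/q$, the operator $\Phi=\mathcal A(1+\gamma\mathcal A)^{-1}$ satisfies $\|\Phi-S\|\le C/q$ and $\|\Phi\|\le1+C/q$, with $C$ independent of $A$. It acts only on time, so $(\Phi U)^k=0$. The solution is therefore $\tilde x=\sum_{j<k}(\Phi U)^j\Phi d$, which is holomorphic in $p$. From $\tilde x-h=\Phi U(\tilde x-h)+(\Phi-S)(Uh+d)$, we get

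$$\|\tilde x-h\|_{(q)}\le C(k/q)e^{Ck/q}. \tag{13}$$

For $p\in I$, the same inversion gives $\|x-\tilde x\|_{(q)}\le e^{Ck-H}$. Define

$$f(p)=1+\eta p^2-\eta p\sum_{j\ge1}\varrho^j\chi_{w_{-j}}\big(1-\tilde x_{-j}(\mathcal W)\big).$$

Using $\eta\sum_{j\ge1}|\varrho|^j(1+\eta q)^j\le2/q$, we obtain three estimates.

(i) *On $I$, $|f|\le e^{-cH}$.* By (7), $-\lambda(1+\eta p^2)v_0$ is the same expression with $x$ in place of $\tilde x$ and $\varrho^j-\sigma^j$ in place of $\varrho^j$. The terms with $j\le m$ vanish by Step 1. The remaining $\sigma$ terms total at most $e^{Ck}2^{-m}$, because $\|x_t\|_1\le e^{Ck}$ by Lemma 1 and (7).

(ii) *Everywhere, $|f(p)|\le C|1+p|^2e^{Ck/\operatorname{Re}p}$.* This follows from (13) and $\|h_t\|_1\le2$.

(iii) *$|f(p_0)|\ge1/2$.* At $p_0$, the weights $\eta p_0\varrho^j$ sum to one, and those with $j>\theta$ sum to $o(1)$. For $j\le\theta$, we have $1-h_{-j}(\mathcal W)=\pi(\mathcal W)\le1/16$. Replacing $h$ by $\tilde x$ costs $O(1/A)$ by (13). Hence $|f(p_0)|\ge7/8-O(1/A)-o(1)$.

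*Step 4: comparing the estimates.* Let $\epsilon=1/\log k$, and work in the sector $|\arg(p-16\alpha)|<\frac\pi2(1-\epsilon)$. There $\operatorname{Re}p\ge\epsilon|p|$, so $1/\operatorname{Re}p\le\epsilon^{-2}\operatorname{Re}(1/p)$. By (ii), the function

$$\tilde f(p)=\frac{f(p)}{C(1+p)^2}\exp\Big(-\frac{Ck}{\epsilon^2p}\Big)$$

has modulus at most one. By (iii), $\log|\tilde f(p_0)|\ge-C\log^2k$.

The map $p\mapsto(p-16\alpha)^{1/(1-\epsilon)}$ sends the sector to the right half-plane. It sends $p_0$ to a real point $s_0=O(k)$, and the image of $I$ contains $(0,b]$ with $b=(16\alpha)^2$. The harmonic measure of this slit from $s_0$ is $\frac2\pi\arcsin(b/s_0)\ge c/k$, as the map $\sqrt{s^2-b^2}$ shows. By (i) and the two-constants theorem, $\log|\tilde f(p_0)|\le-cH/k$. Therefore $H\le Ck\log^2k$. ∎

## E THE FIXED-RATIO BARRIER: PROOF OF THEOREM 4

For $s=e^{i\omega}\ne1$, let $a(s)=Q(s)/(1-s)=\theta s+s/(1-s)$. Direct computation gives

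$$\operatorname{Re}a=\theta\cos\omega-\tfrac12,\qquad|a|^2=\theta^2+\theta+|1-s|^{-2}. \tag{14}$$

**Lemma 3 (Cancellation forces vanishing moments).** *For each even $K\ge2$, there is an affine instance of dimension $K(n+K+1)$ with the following property. Fix $\theta$, and suppose some orders achieve $\mathcal P=o(\beta^K)$ along a sequence $\beta\to0$. Then there are absolutely continuous probability measures $\nu_\beta$ on the unit circle with*

$$\int a^m\,d\nu_\beta\to0\quad(1\le m\le K),\qquad\liminf\int|1-s|^{-2}\,d\nu_\beta\ge n/16.$$

*Proof. Step 1: the instance.* Let $D=D_1$, with parameters $\varrho,\sigma$. Choose $\lambda=2+O(\beta)$ so that the positive parameter of $D_\lambda$ is $\varrho^2$. Consider blocks $u^m\in\mathbb R^n$ and $v^m\in\mathbb R$, for $1\le m\le K$, on which $F_i$ has the entries

$$u^m-\tfrac14u^{m-1},\qquad\lambda v^m-\tfrac14\langle c_i,u^m\rangle,\qquad\text{where }u^0:=4c_i. \tag{15}$$

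This instance depends on $\beta$. To obtain a fixed one, replace each $v^m$ by $v^{m,0},\dots,v^{m,K}$, with entries $2v^{m,0}-\frac14\langle c_i,u^m\rangle$ and $2v^{m,j}+\frac14v^{m,j-1}$ for $j\ge1$. The fixed instance has the stated dimension, with $\mu=1/4$ and $L=3$.

With $\tau=4(\lambda-2)$, the combinations $\sum_j\tau^jv^{m,j}$ follow (15) up to evaluation errors $O(\tau^{K+1})$. By Lemma 1, the plateau of (15) is also $o(\beta^K)$.

*Step 2: terminal conditions.* Define the bounded sequences

$$X^0_t=c_{w_t},\qquad Z^m=SD(S)^{-1}X^{m-1},\qquad X^m=(1+\theta-\theta S)Z^m.$$

By (7), the iterates and query points of $u^m$ are $4^{1-m}\beta^mZ^m$ and $4^{1-m}\beta^mX^m$. Hence $Z_0^m=o(1)$.

Solve $(1-\varrho S)Z^m=(1-\sigma S)^{-1}SX^{m-1}$ backward from time $0$. Since $\varrho\ge2/3$ and $|\sigma|\le1/4$, induction on $m$ gives $\|X_t^m\|\le C2^{|t|}$, uniformly in $\beta$.

Now apply (7) to $v^m$ and divide by $\beta^m$. By this growth bound, the negative parameter of $D_\lambda$ contributes $O(\beta)$. Therefore

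$$\beta\sum_{t<0}\varrho^{2|t|}\langle X_t^0,X_t^m\rangle=o(1),\qquad1\le m\le K. \tag{16}$$

*Step 3: a spectral measure.* Put $\xi=D(S)^{-K}X^0$, so that $X^m=(Q^mD^{K-m})(S)\xi$. Raising the identity $1=Q+(1-\theta s)(D-\beta Q)$ to the power $K$ expresses $\xi$ through finitely many delays of $X^0,\dots,X^K$, with bounded coefficients. Thus $\|\xi_t\|\le C2^{|t|}$.

Let $\tilde\xi_t=\varrho^{|t|}\xi_t$ for $t<0$, and $\tilde\xi_t=0$ otherwise. Set $Y^m=(Q^mD^{K-m})(S/\varrho)\tilde\xi$. For $t<0$, we have $Y_t^m=\varrho^{|t|}X_t^m$. For $t\ge0$, at most $2K$ terms are nonzero, and each is $O(1)$.

Write $\hat Y(s)=\sum_tY_ts^t$. The measure $2\beta\|\hat Y^0\|^2\,d\omega/2\pi$ has mass tending to $1-1/n$. Let $\nu_\beta$ be its normalization. Parseval's identity and (16) give

$$\int\big((Q/D)(s/\varrho)\big)^m\,d\nu_\beta\to0.$$

Here $(Q/D)(s/\varrho)=\phi(s)/(1-s)$, where $\phi$ is holomorphic and tends to $Q$ uniformly on $|s|\le2$. So this quotient equals $\phi(1)(a(s)+o(1))$ uniformly on the circle, and $\phi(1)\to1$. Since $\operatorname{Re}a$ is bounded and $K$ is even, the case $m=K$ gives $\int|a|^Kd\nu_\beta=O(1)$. We may therefore drop the $o(1)$ in every moment.

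Finally, let $l=\lfloor n/2\rfloor$. Any sum of $l$ vectors $c_i$ has squared norm at least $l-l^2/n\ge(n-1)/4$. Parseval's identity gives $\int|1+s+\dots+s^{l-1}|^2d\nu_\beta\ge n/4-o(1)$. The integrand is at most $4|1-s|^{-2}$. ∎

**Lemma 4 (A separating polynomial).** *There is a polynomial $P$ of degree $O(\sqrt{1+\theta}\log(2+\theta))$ with $P(0)=0$ and $\operatorname{Re}P(a(s))\ge1/4$ for all $|s|=1$, $s\ne1$.*

*Proof.* Put $R=\theta+\frac12$ and $q=a/R-1$. On the curve $a=a(s)$, (14) gives $|1+q|\ge1$ and $\operatorname{Re}q\le-1/R$. Hence $\operatorname{Re}(1+1/q)\ge\frac12$ and $|q|^2\ge2/R$. Set $\tau=\sqrt{8R}$, $k=\lceil\log_2(8+8\sqrt R)\rceil$ and

$$G(q)=\Big(1+\frac1q\Big)\Big[1-\Big(\frac{e^{\tau q}-1}{\tau q}\Big)^k\Big].$$

This function is entire and vanishes at $a=0$. On the curve, the inner fraction has modulus at most $\frac12$, so $\operatorname{Re}G\ge\frac38$.

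Let $Y\ge4$ be a large absolute constant and $m=\lceil24k\tau Y\rceil+7$. On $|q|=16Y$, we have $|G|\le4e^{16k\tau Y}\le2^m/32$. By Cauchy's estimates, the degree-$m$ Taylor polynomial $G_m$ satisfies

$$|G_m-G|\le\tfrac1{32}\quad(|q|\le8Y),\qquad|G_m|\le\tfrac1{16}\big(\tfrac{|q|}{4Y}\big)^m\quad(|q|\ge8Y).$$

Put $v=q+1/R$ and $E=(v/(2iY))^{2m}$. If $|v|\le Y$, which includes the point $a=0$, then $|E|\le\frac1{32}$.

If $|v|>Y$ on the curve, then $|a|\ge(Y-1)R$, and (14) gives $|\operatorname{Re}v|\le\frac12|1-s|^2\le(RY)^{-2}$. Hence $|\arg E|\le4m/(R^2Y^3)=O(Y^{-2})$, uniformly in $R\ge\frac12$. For large $Y$, this gives $\operatorname{Re}E\ge|E|/2$.

So $\operatorname{Re}(G_m+E)\ge\frac5{16}$ on the part of the curve with $|q|\le8Y$. The same bound holds on the rest, where $|E|\ge1$ and $|G_m|\le|E|/16$. At $a=0$, we have $|G_m+E|\le\frac1{16}$. Subtracting this value gives $P$, of degree $2m$. ∎

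*Proof of Theorem 4.* Take $K=2m$ and the instance of Lemma 3. If the bound failed, we would have $\int P(a)\,d\nu_\beta\to0$, contradicting Lemma 4.

For $K=2$, (14) gives

$$\operatorname{Re}(-a^2-2a)\ge|1-s|^{-2}+\theta+\tfrac12-\theta^2.$$

By Lemma 3, failure of the bound then forces $\theta^2\ge\theta+\frac12+n/16$. This is equivalent to $\theta\ge\frac12+\frac14\sqrt{n+12}$. ∎

## F THREE OBSTRUCTIONS: PROOF OF PROPOSITION 2

For (a) and (b), take $F_i(u,v)=(u+c_i,\ v+\langle c_i,u\rangle)$, which has $\mu=1/2$ and $L=2$.

(a) With $h=\beta(1-\alpha)$, a two-call step is

$$u^+=(1-h)u-hc_i,\qquad v^+=(1-h)v-\beta(1-2\alpha)\langle c_i,u\rangle+\alpha\beta\|c_i\|^2.$$

Let $\kappa=\beta(1-2\alpha)/(2h(1-h))>0$ and $W=v-\kappa\|u\|^2$. The cross terms cancel, leaving

$$W^+=(1-h)W+\kappa h(1-h)\|u\|^2+(\alpha\beta-\kappa h^2)\|c_i\|^2.$$

Since $h\le2\alpha$, we have $\kappa h^2\le\beta h/2$. Therefore $\liminf v\ge\liminf W\ge(1-\frac1n)\big(\frac\alpha{1-\alpha}-\frac\beta2\big)$, which implies the claim.

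(b) Let $P_t$ be the sum of the vectors $c_{w_s}$ preceding $t$ within its epoch. By (7), $D_1(S)u=-\beta(1-S)P$. The coefficients of $(1-s)/D_1=1-\beta Q/D_1$ have absolute sum $O(1)$, so $u=O(\beta)$.

In an epoch starting at $t_0$, the query points of $u$ are therefore $x_t=u_{t_0}-\beta P_t-\alpha c_{w_{t-1}}+O(\beta^2)$. Summing over the epoch gives

$$\sum_t\langle c_{w_t},x_t\rangle=\beta\frac{n-1}2+\alpha\big(1-\#\{t:w_t=w_{t-1}\}\big)+O(\beta^2).$$

Only the first letter of a permutation can repeat its predecessor, so the middle term is nonnegative. In (7) for $v$, the $\sigma$ terms contribute $O(\beta^2)$, and the $\varrho$ weights vary by a factor $1+O(\beta)$ within each epoch. Summing over epochs gives $-v_0\ge\beta(n-1)/(2n)-O(\beta^2)$.

(c) Take $F_i(u,v)=(u+c_i,\ v+\sqrt{1+\|u\|^2}-1)$. The query points of $u$ satisfy $D_1(S)x=-\beta Q(S)c$. All $c_i$ have the same norm, so $\|(Q(S)c)_t\|\ge\|c_1\|$. Among any three consecutive query points, one therefore has norm $\Omega(\beta)$. The forcing of $v$ has constant sign, and its weights in (7) are at least $\beta\varrho^j/2$. Hence $-v_0=\Omega(\beta^2)$. ∎
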